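# EMULATING ANY KNOWN-VARIANCE SELECTION PROCEDURE ON NORMAL SAMPLES OF UNKNOWN VARIANCE AT LOGARITHMIC ADDITIVE COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Procedures for treatment selection in precision medicine are usually repaired one at a time when the sampling variances are unknown. We ask whether a single repair can serve all of them, and what it must cost. Suppose that samples are independent and normal, and that the experimenter chooses which of $km$ treatment-profile pairs to sample. We construct an online sample converter that reproduces the entire run of any known-variance procedure on an event of probability at least $1-\varepsilon$. Counted on that event, a pair whose information would cost $n$ expected samples with known variance costs at most $n+C\log(km(1+n)/\varepsilon)$, where $C$ is an absolute constant. For fixed $k$ and $m$, the order $\log(1/\varepsilon)$ is unavoidable. With two treatments, the Neyman allocation can be learned within the same bound. The constant is large, and we make no claim of practical efficiency.

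## 1 INTRODUCTION

Precision medicine (PM) chooses a treatment for each patient profile from costly, noisy experiments. Ding, Gao, and Zhao (2025) study when such an experiment can stop with a guaranteed probability of correct selection (PCS). They observe that known-variance rules, such as that of Simchi-Levi et al. (2024), can stop too early when the variances are estimated, and they calibrate a replacement. This prompts a question. Could every known-variance procedure be kept unchanged, with its guarantee, at the price of a few more samples?

In the simulation literature, unknown variances are mostly handled by Student pivots in the manner of Stein (1945). Examples are Dudewicz and Dalal (1975), Kim and Nelson (2001), and Shen et al. (2021), each tied to a particular design. For one task, the fixed-width confidence interval, Simons (1968) proved that not knowing the variance costs a bounded number of expected samples at each confidence level.

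In best-arm identification, Jourdan et al. (2023) adapt known-variance sampling rules, supply new stopping thresholds, and obtain first-order optimality as the error level $\alpha$ vanishes. The thresholds of Ding, Gao, and Zhao (2025) divide by a lower confidence bound on the variance. This amounts to at least order $\sqrt{n\log(1/\alpha)}$ extra samples on a pair sampled $n$ times. Ding et al. (2026) obtain tighter thresholds by bounding the plug-in statistic directly. All these results concern specified statistics. We know of no published result that transfers an arbitrary sequential procedure at logarithmic cost.

In this research, we convert the data and leave the procedure alone. The converter reads normal samples of unknown variance and delivers, on demand, samples with the same mean and a prescribed variance. Its whole output sequence is accurate in total variation. Theorem 1 bounds the expected overhead, counted on the event that the conversion succeeds, by a logarithm. Theorem 2 shows that no method has a smaller order in $\varepsilon$. Theorem 3 treats variance-dependent allocation between two treatments.

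The difficulty is that $n$ samples determine a variance only to relative accuracy $n^{-1/2}$, so a safety margin costs order $\sqrt n$. Our converter keeps only a logarithmic margin and corrects the output law by occasionally reading far ahead. We borrow the reverse-martingale envelopes of the Bernoulli factory (Nacu and Peres 2005; Łatuszyński et al. 2011) and the intertwining idea of Diaconis and Fill (1990). Truncating a nearly positive kernel also appears in the one-shot reductions of Lou et al. (2024). The new ingredient is an explicit envelope that is almost monotone in the numbers of inputs and outputs simultaneously.

Section 2 formulates the problem, and Section 3 constructs the converter. Section 4 treats optimality and allocation, and Section 5 concludes.

## 2 PROBLEM FORMULATION

There are $k\ge2$ treatments and $m$ profiles. Profile $j$ has probability $p_j>0$ and a unique best treatment. Samples of pair $(i,j)$ are independent $N(y_{ij},\sigma_{ij}^2)$ variables, with both parameters unknown and $\sigma_{ij}>0$. The two quality measures are
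$$\mathrm{PCS_E}=\sum_jp_j\,\mathbb P(\text{profile }j\text{ is correct}),\qquad \mathrm{PCS_A}=\mathbb P(\text{all profiles are correct}).$$

A *known-variance procedure* $\mathcal P$ is any sequential rule, possibly randomized, of the following form. At each step it either stops and selects, or names a pair and a number $v>0$ and receives a fresh $N(y_{ij},v)$ sample. Let $U_{ij}$ be the sum of $1/v$ over its requests to the pair, and put
$$n_{ij}=\sigma_{ij}^2\,\mathbb E[U_{ij}].$$
If $\mathcal P$ always names the true variance, $n_{ij}$ is its expected sample size. In general, $n_{ij}$ is the cost of the same Fisher information.

Sampling strategies often use variance estimates. We therefore let $\mathcal P$ also read *residuals*, which are further independent $N(0,\sigma_{ij}^2)$ variables. If it reads $M_{ij}$ of them, put
$$n'_{ij}=2\,\mathbb E\big(M_{ij}-\sigma_{ij}^2U_{ij}/16\big)_+ .$$
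This vanishes when no residuals are read. Residuals are independent of the requested noise, so a stopping rule valid under every sampling strategy remains valid when they are used.

An *emulator* answers the requests of $\mathcal P$ using $N_{ij}$ real samples from each pair. The procedure sees only these answers, and not the raw samples or their number.

## 3 THE SAMPLE CONVERTER

Sections 3.1 and 3.2 construct and analyze an envelope for one stream. Section 3.3 turns it into an algorithm, and Section 3.4 applies the algorithm to PM.

### 3.1 The Envelope

Let $Y_1,Y_2,\dots$ be independent $N(\mu,\sigma^2)$ inputs with $\sigma^2\in[1/2,2]$. Write $T_n=(\bar Y_n,S_n^2)$ for the sample mean and variance, and $\varphi_w$ for the $N(0,w)$ density. Given an integer $H$, put
$$L=C_0\log H,\qquad a=\lceil C_1L\rceil,\qquad \bar n=H^5 .$$
We want to deliver $x_a,\dots,x_H$, distributed as the running means of independent $N(\mu,1)$ variables. The target density of $(x_a,\dots,x_t)$ is $\beta_t\varphi_{1/t}(x_t-\mu)$, where
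$$\beta_t=\prod_{s=a}^{t-1}\varphi_{1/s-1/(s+1)}(x_s-x_{s+1}).$$

We fix absolute constants in this order: a small $\kappa$, a large $b$, $\lambda=10^8b$, a large $C_1$, a large $C_0$, and a lower bound $H_*$ on $H$. The letter $K$ denotes numerical constants independent of these choices. The constants $C,c$ may depend on them, but not on $C_0$ before Proposition 1.

A quantity is *negligible* if it is at most $CH^Ce^{-cL}$. This property survives summation over $n\le\bar n$ and $t\le H$, and multiplication by $\bar n$. We choose $C_0$ so that the finitely many negligible totals below are at most $H^{-10}$.

For $A>0$, write $\theta=D/A$ and $\omega=n/(n+A)$. For $\nu\in\{0,\kappa\}$, define
$$\begin{aligned}
\Phi_\nu(A,D)&=\varphi_A(D)\exp\{b\omega A\theta^4-40b/A+\nu(A-2a)\},\\
F_n(w,u)&=n\min_\nu\Phi_\nu(n^2w,nu),\\
G_n(w,u)&=\min_{q^2\le L/n}e^{\lambda nq^4}F_n(w,u+\lambda q^3).
\end{aligned}$$
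For $a\le t\le H$, put $w_{n,t}=1/t-S_n^2/n$. Call $(n,t,x)$ *good* if
$$S_n^2\in[1/4,4],\qquad n^2w_{n,t}\ge a,\qquad (x-\bar Y_n)^2\le Lw_{n,t}.$$
The envelope is $g_{n,t}(x)=G_n(w_{n,t},x-\bar Y_n)$ at good points and zero elsewhere. It vanishes for $n\le a$. The *rim* consists of the good points with $n^2w_{n,t}<3a/2$ or $(x-\bar Y_n)^2>Lw_{n,t}/2$.

The envelope will approximate the density, given $T_n$, of delivering $x_t=x$ within $n$ inputs. Its Gaussian factor adds the missing noise, and the term $-40b/A$ holds back a reserve for corrections. The quartic term keeps that reserve small. The minimum over $q$ restores normal tails as $n$ grows.

**Lemma 1** Let $\mathcal D=\{A\ge a/4,\ D^2\le25LA\}$ and $\Lambda^2=\theta^2+A^{-1}+\nu$. On $\mathcal D$,
$$(\partial_A-\tfrac12\partial_D^2)\Phi_\nu\ge\big(\tfrac b2\omega^2\theta^4+bA^{-2}+\nu\big)\Phi_\nu,\tag{1}$$
$$|\partial_A^i\partial_D^j\log\Phi_\nu|\le K\Lambda^{2i+j}\qquad(1\le2i+j\le4).\tag{2}$$
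Moreover, $\int g_{n,t}\,dx\le1$, and the integral over the rim is negligible.

*Proof.* Taking $C_1$ large makes $b(\theta^2+A^{-1})$ as small as we wish on $\mathcal D$. Direct differentiation gives
$$\frac{(\partial_A-\frac12\partial_D^2)\Phi_\nu}{\Phi_\nu}=b\omega^2\theta^4+\frac{40b}{A^2}+\nu-\frac{6b\omega\theta^2}{A}-8b^2\omega^2\theta^6 .$$
Now (1) follows from $6\omega\theta^2/A\le\omega^2\theta^4/4+36A^{-2}$ and $8b\theta^2\le1/4$.

For (2), the nonzero derivatives of $D^2/A$ are at most $K|\theta|^{2-j}A^{1-i-j}$. Those of $b\omega D^4/A^3$ are at most $Kb|\theta|^{4-j}A^{1-i-j}$. The remaining terms are immediate.

For the integrals, take $q=0$ and put $A=n^2w_{n,t}$ and $z=(x-\bar Y_n)/\sqrt{w_{n,t}}$. As a density in $z$, the envelope is at most
$$\varphi_1(z)\exp\{bz^4/A-40b/A-\kappa(2a-A)_+\}.$$
At good points $bz^2/A\le1/32$. Since $\int z^4e^{z^2/32}\varphi_1\,dz<4$, the total mass is at most $(1+4b/A)e^{-40b/A}\le1$. The rim has mass at most $e^{-\kappa a/2}+Ce^{-cL}$. ∎

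### 3.2 Monotonicity and Mass

Given $T_{n+1}$, we have
$$\bar Y_n=\bar Y_{n+1}-\frac{S_{n+1}\xi}{\sqrt{n(n+1)}},\qquad S_n^2=S_{n+1}^2\frac{n-\xi^2}{n-1},\tag{3}$$
where $\xi/\sqrt n$ is a coordinate of an independent uniform point on the unit sphere of $\mathbb R^n$. Thus $\xi$ is symmetric, $\mathbb E\xi^2=1$, and $\mathbb Ee^{\xi^2/3}\le\sqrt3$.

Let $\mathcal R$ map a function of $T_n$ to its conditional expectation given $T_{n+1}$. By (3), $\mathcal R$ does not involve $(\mu,\sigma)$. Let $\mathcal B$ convolve a function indexed by $t+1$ with $\varphi_{1/t-1/(t+1)}$ in $x$. The two operators commute. Define
$$e_{n,t}=g_{n,t}-\mathcal Rg_{n-1,t},\qquad r_{n,t}=g_{n,t}-\mathcal Bg_{n,t+1},\qquad\|f\|=\mathbb E\!\int|f|\,dx .$$

**Lemma 2** The negative parts satisfy that $\|e_{n,t}^-\|$ and $\|r_{n,t}^-\|$ are negligible.

*Proof.* We first treat $e_{n+1,t}$, and may assume $n>a$.

Let $(n+1,t,x)$ be good, and let $q$ attain the minimum in $G_{n+1}$. Put $w=w_{n+1,t}$, $u=x-\bar Y_{n+1}+\lambda q^3$, and $(A,D)=(n^2w,nu)$. For large $C_1$, the shift obeys $n\lambda|q|^3\le\sqrt{LA}/10$. Let $\nu$ attain the minimum in $F_n(w,u)$. The same $q$ is feasible in $G_n$, so (3) gives, for $\xi^2\le L$,
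$$g_{n,t}(x)\le e^{\lambda nq^4}\,n\,\Phi_\nu(A+\gamma,D+\rho\xi),$$
where
$$\rho^2=\frac{nS_{n+1}^2}{n+1}\in[1/5,4],\qquad\gamma=-\rho^2\Big[1+\frac{n+1}{n-1}(1-\xi^2)\Big].$$

The rectangle $|A'-A|\le|\gamma|$, $|D'-D|\le\rho|\xi|$ lies in $\mathcal D$, and on it $\Lambda$ is at most three times its value at $(A,D)$. That value is small when $\kappa$ and $1/C_1$ are small. By (2), $\Phi_\nu$ is therefore at most $e^{(1+\xi^2)/4}\Phi_\nu(A,D)$ on the rectangle.

Averaging over the sign of $\xi$ and applying Taylor's theorem gives
$$\Phi_\nu+\gamma\,\partial_A\Phi_\nu+\tfrac12\rho^2\xi^2\partial_D^2\Phi_\nu,$$
with remainder at most $K\Lambda^4(1+\xi^4)e^{\xi^2/4}\Phi_\nu$. Since $\mathbb E[\gamma\mid T_{n+1}]=-\rho^2$, inequality (1) yields
$$\frac{\mathbb E[\Phi_\nu(A+\gamma,D+\rho\xi);\xi^2\le L\mid T_{n+1}]}{\Phi_\nu(A,D)}\le1-\tfrac15\big(\tfrac b2\omega^2\theta^4+bA^{-2}+\nu\big)+K(\theta^4+A^{-2}+\nu^2+e^{-L/4}).$$
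Choose $\kappa\le1/(5K)$ and $b\ge20K$, so that the terms in $\nu$ and $A^{-2}$ can be dropped.

Next we compare $F_n$ with $F_{n+1}$. The quartic term equals $bu^4/[w^3n^2(1+nw)]$, and it loses at most a fraction $3/n$ when $n$ increases by one. The other terms of the exponent do not decrease. Hence $F_n(w,u)\le F_{n+1}(w,u)e^{3b(1-\omega)\theta^4}$. Altogether,
$$\frac{\mathbb E[g_{n,t}(x);\xi^2\le L\mid T_{n+1}]}{g_{n+1,t}(x)}\le\exp\Big\{\big[K+3b(1-\omega)-\tfrac b{10}\omega^2\big]\theta^4-\lambda q^4+Ke^{-L/4}\Big\}.\tag{4}$$

If $A\le n/100$, the square bracket is negative. Otherwise it is at most $4b$, and there are two cases.

- If $q^2=L/(n+1)$, then $\theta^2\le25L/A\le5000q^2$.
- If $q$ is interior, differentiate with respect to the shift $\lambda q^3$. This gives $\frac43(n+1)|q|=|\partial_u\log F_{n+1}|\ge n|\theta|/2$, so $|\theta|\le4|q|$.

In both cases $4b\theta^4\le\lambda q^4$. Thus (4) is at most $1+Ce^{-cL}$.

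It remains to account for the omitted mass. The events $\xi^2>L$ and $S_{n+1}^2\notin[1/4,4]$ have negligible probability, and $\int g_{n,t}\le1$. Outside these events, the step changes $A$ by at most $KL$ and $D$ by at most $2\sqrt L$. So if $(n,t,x)$ is good and off the rim, then $(n+1,t,x)$ is good. The rim is negligible by Lemma 1, which proves the claim for $e$.

For $r_{n,t}$, put $A=n^2w_{n,t}$ and $s=n^2/[t(t+1)]$. Whenever $S_n^2\le4$ and $A\ge a$, we have $s\le64A/a$. Indeed, $s\le64$ if $n\le8t$, while $A\ge n^2/(2t)$ otherwise.

At a good point, fix the minimizing $q$ and $\nu$, put $D=n(x-\bar Y_n+\lambda q^3)$, and let $B$ be a standard Brownian motion. By (1) and Itô's formula, $\Phi_\nu(A-h,D+B_h)$ is a supermartingale in $h$ until it leaves $\mathcal D$. It does not leave by time $s$ on the event $\mathcal E=\{\max_{h\le s}|B_h|\le\sqrt{sL}\}$. Hence
$$\mathbb E[g_{n,t+1}(x+B_s/n);\mathcal E\mid T_n]\le g_{n,t}(x).$$
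The complement of $\mathcal E$ has probability at most $2e^{-L/2}$. Finally, if $(n,t,x)$ is not good, then on $\mathcal E$ the point $(n,t+1,x+B_s/n)$ is either not good or in the rim. Integration in $x$ completes the proof. ∎

We next bound the mass missing from the envelope. This will determine the sample size.

**Lemma 3** Fix $t$ and put $\zeta=\sqrt t(x-\mu)$. There are functions $d_n(x)\ge0$ such that
$$\mathbb Eg_{n,t}(x)\ge\varphi_{1/t}(x-\mu)(1-d_n(x))$$
up to an error of negligible integral, and
$$\sum_{n=0}^{\bar n}d_n\le\sigma^2t+C(L+\zeta^4),\qquad d_{\bar n}\le C(1+\zeta^4)H^{-9}.$$

*Proof.* Put $w=w_{n,t}$, $u=x-\bar Y_n$, $J_n=n-tS_n^2$, and $\delta_n=t(\sigma^2-S_n^2)/n$. Suppose first that $S_n^2\in[1/4,4]$ and $J_n>8a$. Then
$$n\ge J_n+t/4,\qquad A=n^2w=nJ_n/t>2a,\qquad w+\sigma^2/n=(1+\delta_n)/t\ge1/(8t).$$
Since $\lambda L\le A$, every feasible $q$ satisfies $\lambda^2q^6/(2w)\le\lambda nq^4/2$. Drop the quartic term of $\Phi_0$ and maximize $|q^3u|/w-nq^4/2$ over feasible $q$. This gives
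$$G_n(w,u)\ge\varphi_w(u)e^{-40b/A-\psi(|u|/w)},\qquad\psi(s)=C\min\{(L/n)^{3/2}s,\ s^4/n^3\}.$$
In this lower bound, the restriction $u^2\le Lw$ can be removed at negligible cost.

Now average over $\bar Y_n$, which is independent of $S_n$. The weight $\varphi_w(u)$ has expectation $\varphi_{(1+\delta_n)/t}(x-\mu)$. Under the normalized weight, $u/w$ is normal, with absolute mean at most $8\sqrt t|\zeta|$ and variance at most $1/w$. Use $\psi(s+s')\le\psi(2s)+\psi(2s')$ and $w=J_n/(nt)$. The weighted mean of $40b/A+\psi$ is then at most $f_0(J_n)+C\zeta^4t^2/n^3$, where
$$f_0(J)=\frac{Ct}{J(t+J)}+C\min\Big\{\frac{L^{3/2}}{\sqrt{tJ}},\frac t{J^2}\Big\}.$$
Let $f=1$ on $(-\infty,8a]$ and $f=\min(1,f_0)$ elsewhere. This function is nonincreasing. Splitting the second term at $J=t/L$ shows that $\int_0^\infty f\le8a+C\log t+CL\le CL$.

Because $1+\delta_n\ge1/8$,
$$\log\frac{\varphi_{(1+\delta_n)/t}(x-\mu)}{\varphi_{1/t}(x-\mu)}\ge\frac{\zeta^2-1}2\delta_n-4\zeta^2\delta_n^2 .$$
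Apply Jensen's inequality and $e^s\ge1+s$. On the event $S_n^2\in[1/4,4]$, and up to negligible error, we get
$$\frac{\mathbb E[g_{n,t}(x)\mid S_n]}{\varphi_{1/t}(x-\mu)}\ge(1-f(J_n))\Big[1+\frac{\zeta^2-1}2\delta_n-4\zeta^2\delta_n^2-\frac{C\zeta^4t^2}{n^3}\Big].$$
The right side vanishes unless $n>8a$, so the complementary event contributes negligibly. If $n\le t/4$, then $\mathbb E[1-f(J_n)]$ is itself negligible. Since $\mathbb E\delta_n=0$, and $\mathbb E\delta_n^2\le Ct^2/n^3$, we may take $d_0=d_1=1$ and
$$d_n=\mathbb Ef(J_n)+C\,\mathbf 1_{\{n>t/4\}}(1+\zeta^4)\big(|\mathbb E\delta_nf(J_n)|+t^2/n^3\big).$$

To sum these terms, note that $f$ is a probability mixture of indicators $\mathbf 1\{J\le h\}$, with $h\ge8a$ and mean threshold $\int_0^\infty f$. Let $\pi_n(s)=\mathbb E(tS_n^2-s)_+$. As $\mathcal RS_n^2=S_{n+1}^2$, Jensen's inequality gives $\pi_{n+1}\le\pi_n$. Therefore
$$\sum_{n\ge2}\mathbb P(J_n\le h)\le\sum_{n\ge2}[\pi_n(n-h-1)-\pi_{n+1}(n-h)]\le\pi_2(1-h)=\sigma^2t+h-1 .$$
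It follows that $\sum_n\mathbb Ef(J_n)\le\sigma^2t+CL$.

For $n>t/4$, the centered variable $n\delta_n$ has third absolute moment at most $Ct^{3/2}$. Also $J_n=n-\sigma^2t+n\delta_n$. Hence
$$|\mathbb E[n\delta_n;J_n\le h]|\le C\min\{t^{1/2},\ t^{3/2}(h+\sigma^2t-n)^{-2}\}.$$
The right side sums over $n$ to at most $Ct$. Thus $\sum_{n>t/4}|\mathbb E\delta_nf(J_n)|\le C$, which proves the bound on $\sum d_n$.

Finally, $J_{\bar n}\ge\bar n/2$ outside a negligible event, and then $f(J_{\bar n})\le Ct/\bar n^2$. This gives the bound on $d_{\bar n}$. ∎

Together with $\int g_{\bar n,t}\le1$, Lemma 3 implies
$$\int|\mathbb Eg_{\bar n,t}(x)-\varphi_{1/t}(x-\mu)|\,dx\le CH^{-9}.\tag{5}$$

### 3.3 The Algorithm

Add an index $t=a-1$, meaning that nothing has been delivered. Functions with this index have no argument $x$. Set $g_{n,a-1}=\mathbf 1\{n\ge a\}$, and let $\mathcal B$ act on index $a$ by integrating over $x$. Then $e_{n,a-1}$ and $r_{n,a-1}$ are nonnegative. Commutation gives the conservation law
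$$e_{n,t}+\mathcal Rr_{n-1,t}=r_{n,t}+\mathcal Be_{n,t+1}.\tag{6}$$

The converter reads $a$ inputs and starts at node $(a,a-1)$. At node $(n,t)$ with $t<H$ and last output $x$, it computes
$$Z=\max\{e_{n,t}^++\mathcal Rr_{n-1,t}^+,\ r_{n,t}^++\mathcal Be_{n,t+1}^+\}.$$
It then takes one of three actions.

1. With probability $r_{n,t}^+(x)/Z$, it reads an input and moves to $(n+1,t)$. If $n=\bar n$, it aborts instead.
2. With probability density $\varphi_{1/t-1/(t+1)}(x-x')e_{n,t+1}^+(x')/Z$, it delivers $x'$, moves to $(n,t+1)$, and waits for the next request. The Gaussian factor is omitted when $t=a-1$.
3. With the remaining probability, or if $Z=0$, it aborts.

After aborting, it delivers independent standard normals without reading. None of these actions involves $(\mu,\sigma)$. Let $N(t)$ be the number of inputs read when $x_t$ is delivered.

**Proposition 1** Let $\sigma^2\in[1/2,2]$ and $H\ge H_*$. The converter can be coupled with a sequence $x^*$ having the target law so that the following hold. On an event $\Omega_H$ of probability at least $1-CH^{-9}$, we have $x_t=x_t^*$ and $N(t)>t/4$ for all $t$. For every stopping time $\tau\in\{a,\dots,H\}$ of $x^*$,
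$$\mathbb E[N(\tau);\Omega_H]\le\sigma^2\mathbb E\tau+C\log H .$$

*Proof.* Consider histories without an abort. Given $T_n$, we claim two bounds on the density of $(x_a,\dots,x_t)$:

- jointly with delivering $x_t$ after exactly $n$ inputs, it is at most $\beta_te_{n,t}^+(x_t)$;
- jointly with leaving $(n,t)$ by reading, it is at most $\beta_tr_{n,t}^+(x_t)$.

Use induction on $n+t$. The statistic $T_n$ is a function of $T_{n-1}$ and the fresh input, so reading transforms conditional densities by $\mathcal R$. The density of arrival at $(n,t)$ is therefore at most $\beta_t(e_{n,t}^++\mathcal Rr_{n-1,t}^+)\le\beta_tZ$. Multiplying by the transition probabilities proves the claim.

By (6), action 3 at this node has density at most $\beta_t(e_{n,t}^-+\mathcal Rr_{n-1,t}^-)$. Since $\beta_t$ integrates to one over $x_a,\dots,x_{t-1}$, Lemma 2 shows that action 3 has negligible total probability. Aborting at $\bar n$ has probability at most $\sum_t\|r_{\bar n,t}^+\|$. Up to a negligible error, this sum telescopes to $1-\|g_{\bar n,H}\|\le CH^{-9}$.

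The density of a complete output without abort is at most $\beta_H\sum_n\mathbb Ee_{n,H}^+$. By Lemma 2 and (5), this bound is within $CH^{-9}$ of the target density in $L^1$. A maximal coupling gives $\Omega_H$, on which there is no abort. Deliveries then occur only at good points, where $n>tS_n^2\ge t/4$.

For the cost, summation by parts, Lemmas 2 and 3, and (5) give
$$\sum_{n\le\bar n}n\,\mathbb Ee_{n,t}^+\le\varphi_{1/t}(x-\mu)\,[\sigma^2t+C(L+\zeta^4)],$$
up to an error with integral at most $C\bar nH^{-9}=CH^{-4}$. Multiply by $\beta_t$, integrate over the paths with $\tau=t$, and sum over $t$. We obtain
$$\mathbb E[N(\tau);\Omega_H]\le\sigma^2\mathbb E\tau+CL+C\,\mathbb E\max_{t\le H}t^2(x_t^*-\mu)^4 .$$
Doob's $L^4$ inequality bounds the contribution of each dyadic block of $t$ by a constant. The last expectation is thus at most $C\log H$. ∎

### 3.4 The Guarantee

It remains to remove the restriction on $\sigma$ and the horizon $H$.

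**Theorem 1** There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1)$, one emulator has the following property. For every known-variance procedure $\mathcal P$ and all means and variances, the emulated run can be coupled with a genuine run of $\mathcal P$. The two coincide on an event $\Omega$ with $\mathbb P(\Omega)\ge1-\varepsilon$, and every pair satisfies
$$\mathbb E[N_{ij};\Omega]\le n_{ij}+n'_{ij}+C\log\frac{km(1+n_{ij})}\varepsilon .\tag{7}$$
In particular, $\mathrm{PCS_E}$ and $\mathrm{PCS_A}$ decrease by at most $\varepsilon$. If $\mathcal P$ stops almost surely, so does the emulated run.

*Proof.* Fix a pair and drop its indices. Draw real samples two at a time. Their differences divided by $\sqrt2$ serve as residuals. Their averages are independent of the residuals and have variance $\sigma^2/2$.

Process the averages in epochs $\ell=0,1,\dots$, with
$$H_\ell=H_0^{2^\ell},\qquad H_0=\max\{H_*,\lceil km/\varepsilon\rceil\}.$$
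Epoch $\ell$ begins with a pilot of $\lceil C\log H_\ell\rceil$ averages, whose sample variance is $s_\ell^2$. Call the pilot *accurate* if $\sigma^2/(2s_\ell^2)\in[1/2,2]$. By the chi-square tail bound, it is inaccurate with probability at most $H_\ell^{-9}$.

Feed further averages, divided by $s_\ell$, to a converter with horizon $H_\ell$. Regard $tx_t/s_\ell$ as the increment of a process $W$ over the first $t/s_\ell^2$ time units of the epoch. Interpolate by independent Brownian bridges. Answer a request with variance $v$ by $v$ times the increment of $W$ over the next $1/v$ units. Open epochs and request outputs only when they are needed.

We may give each epoch its own independent stack of inputs. Given the pilots, apply Proposition 1 independently in every epoch with an accurate pilot. In the other epochs, take an independent target sequence. With the target sequences in place of the outputs, the processes $W$ are independent Brownian motions with drifts $y_{ij}$. They therefore generate a genuine run of $\mathcal P$.

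Let $\Omega$ be the event that all pilots are accurate and all events $\Omega_{H_\ell}$ occur, for all pairs. Then $\mathbb P(\Omega^c)\le Ckm\sum_\ell H_\ell^{-9}\le\varepsilon$ when $H_*$ is large.

Let $\tau_\ell$ be the last output index that the genuine run uses in epoch $\ell$. Condition on the pilots, residuals, bridges, the randomization of $\mathcal P$, and all other target sequences. Whether epoch $\ell$ opens is then determined. If it does, $\tau_\ell$ is a stopping time of its target sequence. With an accurate pilot, Proposition 1 bounds the expected number of averages used on $\Omega$ by $\sigma^2\mathbb E\tau_\ell/(2s_\ell^2)+C\log H_\ell$.

Assume $n_{ij}<\infty$, since otherwise (7) is trivial. Let $\ell^*$ be the last epoch opened. With accurate pilots,
$$\sum_\ell\sigma^2\tau_\ell/s_\ell^2\le\sigma^2U+C\log H_{\ell^*}.$$
If $\ell^*\ge1$, then $H_{\ell^*-1}\le\sigma^2U$. Consequently,
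$$\sum_{\ell\le\ell^*}\log H_\ell\le2\log H_0+4\log(1+\sigma^2U).$$
By Jensen's inequality, the number $N'$ of averages used satisfies
$$2\,\mathbb E[N';\Omega]\le n_{ij}+C\log\big(km(1+n_{ij})/\varepsilon\big).$$
On $\Omega$, the bound $N(t)>t/4$ gives $N'\ge\sigma^2U/16$. The real sample size is $2\max(N',M)$, which is then at most $2N'+2(M-\sigma^2U/16)_+$. This proves (7).

Finally, the Borel–Cantelli lemma shows that only finitely many epochs differ from their targets. Every converter's output has a joint density, whatever its input variance. Replacing finitely many target sequences by outputs therefore gives a law absolutely continuous with respect to the genuine one. Almost sure stopping is preserved. ∎

The theorem covers, for example, the procedures of Bechhofer (1954) and Frazier (2014). It also covers the known-variance likelihood ratio rules of Kaufmann and Koolen (2021) under any sampling strategy driven by the converted samples.

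The expectation in (7) is restricted to $\Omega$. If sampling is capped at $N_{\max}$, the unrestricted expectation of $\min(N_{ij},N_{\max})$ exceeds the right side of (7) by at most $\varepsilon N_{\max}$. Taking $\varepsilon\le1/N_{\max}$ reduces this excess to one sample and keeps the overhead logarithmic.

In a clinical trial, the theorem applies to procedures that sample and stop separately within each profile: an arriving patient serves the pending request of that profile. It then bounds the number of treated patients, but not the waiting time.

## 4 OPTIMALITY AND ALLOCATION

### 4.1 A Matching Lower Bound

The following bound applies to every selection method, whether or not it is an emulator. Its change of measure is the one used by Jourdan et al. (2023).

**Theorem 2** Fix $k$, $m$, the profile probabilities, and $0<\Delta\le1$. There is an instance in which every inferior treatment has gap $\Delta$, and there are known-variance procedures $\mathcal P_\varepsilon$, with these properties.

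1. Each $\mathcal P_\varepsilon$ names the variances of the instance, has $\mathrm{PCS_A}\ge1-\varepsilon$ for all means, and has $n_{ij}=O(\log(1/\varepsilon))$ on the instance.
2. Any procedures with $\mathrm{PCS_E}\ge1-2\varepsilon$ for all means and variances take at least $n_{ij}+0.8\log(1/\varepsilon)$ samples from every inferior pair of the instance, with probability tending to one as $\varepsilon\to0$.

*Proof.* In each profile, give treatment 1 the law $N(\Delta,\eta^2)$ and the others the law $N(0,1)$, where $\eta$ is small. Write $L_\varepsilon=\log(1/\varepsilon)$.

Let $\mathcal P_\varepsilon$ sample all pairs in rounds. After round $t$, it forms intervals around the sample means with half-widths
$$\frac{\sigma_{ij}}t\sqrt{(t+1)\log\big((t+1)(km/\varepsilon)^2\big)} .$$
By the normal mixture inequality of Robbins (1970), each interval ever misses its mean with probability at most $\varepsilon/(km)$. The procedure stops when every profile has one interval above all its others. Gaussian tail bounds give
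$$n_{ij}\le(2+o(1))(1+\eta)^2L_\varepsilon/\Delta^2 .$$

Now change one inferior pair $(i,j)$ to $N(\Delta',1+\Delta'^2)$, with $\Delta'>\Delta$. The divergence per sample is $d=\frac12\log(1+\Delta'^2)$. Put $s=(1-\eta)L_\varepsilon/d$, and let $\mathcal E$ be the event that treatment 1 is selected in profile $j$ with $N_{ij}\le s$.

Under the changed law, $\mathcal E$ has probability at most $2\varepsilon/p_j$. Under the original law, the strong law of large numbers keeps the log-likelihood ratio below $(1-\eta/2)L_\varepsilon$ over the first $s$ samples, with probability tending to one. Hence
$$\mathbb P(\mathcal E)\le2\varepsilon^{\eta/2}/p_j+o(1).$$
Treatment 1 is selected with probability tending to one, so $\mathbb P(N_{ij}>s)\to1$.

It remains to compare the constants. The function
$$\frac2{\log(1+z)}-\frac2z=2\int_0^1\frac{(1+z)^h-1}z\,dh$$
is decreasing, and it exceeds $0.88$ at $z=1$. Take $z=\Delta^2$, and then take $\eta$ and $\Delta'-\Delta$ small. ∎

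On these instances, the overhead in (7) is $O(\log(1/\varepsilon))$. The two bounds therefore have the same order.

### 4.2 Learning the Allocation for Two Treatments

Theorem 1 prices the information that a procedure requests. An experimenter who knows the variances can also use them to decide what to request. For $k=2$, this advantage is logarithmic as well.

Let $\mathcal T$ be any sequential procedure that requests normal samples of the differences $y_{1j}-y_{2j}$, with total precision $I_j$ in profile $j$. With known variances, the cheapest way to collect this precision is the Neyman allocation. Ignoring rounding, it costs
$$n_j^*=(\sigma_{1j}+\sigma_{2j})^2\,\mathbb EI_j .$$

**Theorem 3** Let $k=2$. One procedure, which does not know the variances, reproduces $\mathcal T$ on an event $\Omega$ of probability at least $1-\varepsilon$ and satisfies, for all means and variances,
$$\mathbb E[N_{1j}+N_{2j};\Omega]\le n_j^*+C\log\frac{2m(1+n_j^*)}\varepsilon .$$

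*Proof.* Drop the index $j$. Separate pilots of size $O(\log(2m/\varepsilon))$ give estimates $\tilde s_i\in[\sigma_i/2,2\sigma_i]$ for all pairs with probability at least $1-\varepsilon/2$. Condition on such pilots, and put
$$h=(\tilde s_1+\tilde s_2)^{-2},\qquad f_i=\tilde s_i/(\tilde s_1+\tilde s_2).$$

In round $\ell\ge1$, let $s_i$ be the root mean square of the first $\lceil f_i\ell/256\rceil$ residuals of treatment $i$, clipped to $[\tilde s_i/2,2\tilde s_i]$. Request one sample of each treatment, with variance $s_i/[h(s_1+s_2)]$. Their difference is $N(y_1-y_2,1/h)$, independently of the residuals. Brownian bridge interpolation then serves $\mathcal T$ in $\lceil I/h\rceil$ rounds, and this number is also independent of the residuals.

One round adds to $\sigma_1^2U_1+\sigma_2^2U_2$ the amount
$$h(\sigma_1+\sigma_2)^2+h\,\frac{(\sigma_1s_2-\sigma_2s_1)^2}{s_1s_2}.$$
The second term is at most $Cf_1f_2\sum_i(s_i/\sigma_i-1)^2$. Since $\mathbb E(s_i/\sigma_i-1)^2\le C/(f_i\ell)$, its expectation is at most $C/\ell$. Summing over rounds and applying Jensen's inequality gives
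$$n_1+n_2\le n^*+C\log(2+n^*).$$

Each round adds at least $f_i/16$ to $\sigma_i^2U_i$. Hence $M_i\le\sigma_i^2U_i/16+1$, and $n_i'\le2$. Theorem 1 with $\varepsilon/2$ completes the proof. ∎

## 5 CONCLUSION

For independent normal samples, unknown variances do not require a new validity proof for each selection procedure. One converter transfers every known-variance guarantee with loss at most $\varepsilon$. On the event that the conversion succeeds, its expected overhead is logarithmic, and the order in $\varepsilon$ is optimal.

We have not determined the best constant, or whether the term $\log(km(1+n))$ is needed. Nor have we shown that an optimal variance-dependent allocation among three or more treatments can be learned at logarithmic cost. We report no numerical experiments, since the constants in the proof are too large for practical use.

## REFERENCES

Bechhofer, R. E. 1954. "A Single-Sample Multiple Decision Procedure for Ranking Means of Normal Populations with Known Variances". *Annals of Mathematical Statistics* 25(1):16–39.

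Diaconis, P., and J. A. Fill. 1990. "Strong Stationary Times via a New Form of Duality". *Annals of Probability* 18(4):1483–1522.

Ding, M., S. Gao, and Q. Zhao. 2025. "Stopping Rules for Sampling in Precision Medicine". In *2025 Winter Simulation Conference*.

Ding, M., Q. Zhao, S. Gao, and J. Dong. 2026. "Unified Precision-Guaranteed Stopping Rules for Contextual Learning". arXiv:2604.07913.

Dudewicz, E. J., and S. R. Dalal. 1975. "Allocation of Observations in Ranking and Selection with Unequal Variances". *Sankhyā B* 37:28–78.

Frazier, P. I. 2014. "A Fully Sequential Elimination Procedure for Indifference-Zone Ranking and Selection with Tight Bounds on Probability of Correct Selection". *Operations Research* 62(4):926–942.

Jourdan, M., R. Degenne, and E. Kaufmann. 2023. "Dealing with Unknown Variances in Best-Arm Identification". In *Algorithmic Learning Theory*, 776–849.

Kaufmann, E., and W. M. Koolen. 2021. "Mixture Martingales Revisited with Applications to Sequential Tests and Confidence Intervals". *Journal of Machine Learning Research* 22(246):1–44.

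Kim, S.-H., and B. L. Nelson. 2001. "A Fully Sequential Procedure for Indifference-Zone Selection in Simulation". *ACM Transactions on Modeling and Computer Simulation* 11(3):251–273.

Łatuszyński, K., I. Kosmidis, O. Papaspiliopoulos, and G. O. Roberts. 2011. "Simulating Events of Unknown Probabilities via Reverse Time Martingales". *Random Structures & Algorithms* 38(4):441–452.

Lou, M., G. Bresler, and A. Pananjady. 2024. "Computationally Efficient Reductions Between Some Statistical Models". arXiv:2402.07717.

Nacu, Ş., and Y. Peres. 2005. "Fast Simulation of New Coins from Old". *Annals of Applied Probability* 15(1A):93–115.

Robbins, H. 1970. "Statistical Methods Related to the Law of the Iterated Logarithm". *Annals of Mathematical Statistics* 41(5):1397–1409.

Shen, H., L. J. Hong, and X. Zhang. 2021. "Ranking and Selection with Covariates for Personalized Decision Making". *INFORMS Journal on Computing* 33(4):1500–1519.

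Simchi-Levi, D., C. Wang, and J. Xu. 2024. "On Experimentation with Heterogeneous Subgroups: An Asymptotic Optimal δ-Weighted-PAC Design". SSRN 4721755.

Simons, G. 1968. "On the Cost of Not Knowing the Variance When Making a Fixed-Width Confidence Interval for the Mean". *Annals of Mathematical Statistics* 39(6):1946–1952.

Stein, C. 1945. "A Two-Sample Test for a Linear Hypothesis Whose Power Is Independent of the Variance". *Annals of Mathematical Statistics* 16(3):243–258.
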